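# How Many Models Must Be Merged to Balance $k$ Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to obtain a fair predictor is to train several unconstrained models, each with its own group weights, and then form a linear combination of them. Khalili, Zhang and Abroshan (2023) used this idea to find a sub-optimal predictor with Equalized Loss (EL) for two groups. We determine the power of this approach for least squares with any number $k$ of groups. With $m$ models whose weights are chosen before seeing the data, the best guarantee for the optimal EL loss is a factor $1+\Theta(k/\log^3 m)$, for $k^{O(1)}\le m\le 2^{k/4}$. The upper bound depends on neither the dimension nor the conditioning, and it holds for all trade-offs among the groups at once. In particular, every Pareto front of $k$ least-squares objectives is $\epsilon$-approximated inside a subspace of dimension $\exp(O((k/\epsilon)^{1/3}))$, and this exponent is optimal for $k^{-2}\le\epsilon\le1$. In contrast, $\exp(\Omega(k))$ models are needed to approximate the front if only convex combinations are allowed, or if the loss is cross entropy.

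## 1. Introduction

A predictor trained for average accuracy can serve some social groups much worse than others. Several fairness notions address this by constraining the group losses. *Equalized Loss* (EL) asks that they be equal (Zhang et al., 2019), *Bounded Group Loss* caps each of them (Agarwal et al., 2019), and *minimax fairness* minimizes the largest (Martinez et al., 2020; Diana et al., 2021).

Most algorithms for these notions are sequential: they train a model, inspect the group losses, and train again. Khalili et al. (2023) give an algorithm of this type that finds the optimal EL predictor for two groups. They also propose a second method of a different type. It trains one model on the population and one on the disadvantaged group, and searches the segment between them. The result is fair and deterministic, but it can be sub-optimal.

The second method is an instance of *model merging*, which is widely used to serve several objectives without retraining (Wortsman et al., 2022; Ilharco et al., 2023; Ramé et al., 2023). In this paper, we ask how many models must be trained in advance so that merging them gives a nearly optimal fair predictor. There are $k-1$ degrees of freedom in the group weights, so a grid of weights has size exponential in $k$. Common practice uses one model per group. We show that the correct number lies strictly between these two.

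Our contributions are the following.

- We give a data-independent random choice of $\exp(O((k/\epsilon)^{1/3}))$ group weightings, for $\epsilon\le1$, such that every predictor is matched on every group, up to relative error $\epsilon$, by a merge of the resulting models (Theorem 3.1).
- Under a $k$-group form of the assumption of Khalili et al., one convex problem over merging coefficients recovers the globally optimal EL predictor (Theorem 3.3).
- We prove matching lower bounds. They hold when only the optimal EL predictor is wanted (Theorem 4.1) and, for the whole Pareto front, even when the models are chosen with knowledge of the data (Theorem 4.2). With polynomially many models, merging can lose a factor $\Omega(k/\log^3k)$.
- We show that the subexponential bound fails for convex combinations (Theorem 4.4) and for logistic regression (Theorem 5.1).

## 2. Problem Formulation

Let $(X,A,Y)$ consist of features $X\in\mathbb R^d$, a group $A\in[k]$ with $k\ge2$, and a label $Y\in\mathbb R$, with finite second moments. The distribution may be empirical. The group losses and their average are

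$$L_a(w)=\mathbb E\{(Y-w^TX)^2\mid A=a\},\qquad L(w)=\frac1k\sum_{a=1}^kL_a(w).$$

We assume that $L$ is strictly convex, which holds after deleting redundant features, and denote its minimizer by $w_O$.

**Definition 2.1 ($\gamma$-EL).** A predictor $w$ satisfies $\gamma$-EL if $|L_a(w)-L_{a'}(w)|\le\gamma$ for all $a,a'$.

The optimal EL predictor solves the non-convex problem

$$L^*=\min_w L(w)\quad\text{s.t.}\quad L_1(w)=\dots=L_k(w).\tag{1}$$

Weighting the objective by population shares would not change (1). For nonzero weights $\mu\in[0,\infty)^k$, let

$$w_\mu=\arg\min_w\sum_a\mu_aL_a(w),\tag{2}$$

with ties broken by minimum norm. Uniform weights give $w_O$. A coordinate vector gives the model trained on one group.

**Definition 2.2 (Library, merge, design).** A *library* is a finite set of models. A *merge* is a linear combination of them, whose coefficients may depend on the data. A *design* of size $m$ is a possibly random set $\Lambda$ of at most $m$ weight vectors, chosen independently of the data. Its library is $\{w_\mu:\mu\in\Lambda\}$.

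**Definition 2.3 ($\epsilon$-complete).** A library is *$\epsilon$-complete* if for every $w\in\mathbb R^d$ there is a merge $u$ such that

$$L_a(u)\le L_a(w)+\epsilon L(w)\qquad\text{for all }a\in[k].$$

An $\epsilon$-complete library approximates the whole Pareto front. It contains a merge within a factor $1+\epsilon$ of the minimax loss. It also solves every Bounded Group Loss problem approximately, even if the caps are announced after training.

### 2.1 Existing Guarantees & Algorithms

**Interpolation.** For two groups, the line search of Khalili et al. (2023) has loss at most $\max_aL_a(w_O)$. Ramé et al. (2023) analyze interpolation of single-objective models for quadratics with specially structured Hessians. Jin et al. (2022) merge linear models exactly, but their coefficients are $d\times d$ matrices built from each group's Gram matrix. We use scalar coefficients and seek bounds independent of $d$.

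**Approximate Pareto sets.** One can store models and select or randomize among them (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2008). The general size bounds are exponential in $k$. Theorem 4.4 shows that this is unavoidable for least squares.

**Sequential reweighting.** Minimax least squares can be solved with $\tilde O(\min\{d,k\}^{1/3}\epsilon^{-2/3})$ adaptively chosen linear systems (Manoj and Patel, 2026). See also Chin et al. (2013), and Tanji et al. (2026) for other fairness objectives. These methods target one solution and choose $k$ new weights from the data at each step, so enumerating their possible runs does not give a small library.

**Reduced bases.** Approximating $\{w_\mu\}$ by a subspace is a reduced basis problem. Known rates have the form $\exp(-cm^{1/\Theta(k)})$, both for bounded weight ratios (Bachmayr and Cohen, 2017) and for unbounded ones (Cohen et al., 2023). They are designed for fixed $k$. Polynomial approximation in $\mu$ requires a degree of about the square root of the largest weight ratio. In our problem this leads to the exponent $\sqrt{k/\epsilon}$, up to logarithms.

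## 3. Near-Optimal Models by Merging

Algorithm 1 defines our design. It draws random two-dimensional surfaces through the uniform weights and places a small grid on each. The number $C$ is a sufficiently large absolute integer constant.

> **Algorithm 1: Function `RandomPlanes`**
>
> **Input:** $k$ and an integer $b\ge\ln k$.
>
> **Parameters:** $D=Cb^3$, $\ N=\lceil e^{Cb}\rceil$, $\ h=(3D)^{-3D}$, $\ \Lambda=\emptyset$.
>
> 1. Repeat steps 2 and 3 independently $N$ times.
> 2. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from the complex unit circle.
> 3. For all integers $i,j\ge0$ with $i+j\le D$, add to $\Lambda$ the real positive vector
> $$\mu_a=\frac1{1-h\,(i\operatorname{Re}\zeta_a+j\operatorname{Im}\zeta_a)},\qquad a\in[k].$$
>
> **Output:** $\Lambda$.

**Theorem 3.1 (Completeness of Algorithm 1).** *Algorithm 1 is a design of size $e^{O(b)}$. For every data distribution, its library is $(k/b^3)$-complete with probability at least $1-e^{-k}$.*

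For $\epsilon\le1$, choosing $b$ of order $(k/\epsilon)^{1/3}$ gives an $\epsilon$-complete library of size $\exp(O((k/\epsilon)^{1/3}))$.

The exponent comes from balancing two costs. Let $\lambda$ be a probability vector and consider the weights $\mathbf 1+t\lambda$. The relevant trade-offs lie at $t\approx k/\epsilon$.

1. In the variables $z_a=1-1/\mu_a$, the map $\mu\mapsto w_\mu$ is holomorphic on a polydisc. With $N$ random surfaces, every relevant Taylor coefficient is within about $N^{-1/2}$ of the library's span. The monomials sum to $\prod_a\mu_a\le e^t$. Hence $e^{O(b)}$ models reach $t\approx b$ in all directions $\lambda$ simultaneously.
2. Extrapolation of degree $O(b)$ along each ray extends the reach from $t\approx b$ to $t\approx b^3$. It amplifies errors by another factor $e^{O(b)}$.

Holomorphic parameter dependence is a tool of Cohen et al. (2011), and the sampling step follows Maurey's empirical method (Pisier, 1981). Extrapolation along a regularization path and the residual polynomials used for it are also classical (Hanke, 1991; Bach, 2021).

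Definition 2.3 bounds losses only from above. To obtain equal losses, we use the following assumption.

**Assumption 3.2.** There is a positive weight vector $\mu^*$ such that $w^*=w_{\mu^*}$ satisfies $0$-EL. We let $\kappa\ge1$ be an upper bound on $\frac1k\sum_a\mu^*_a/\min_a\mu^*_a$.

For two groups with strictly convex losses, Khalili et al. assume that neither group is disadvantaged at its own minimizer. When their inequalities are strict, Assumption 3.2 follows by the intermediate value theorem. For any $k$, Assumption 3.2 implies

$$\sum_a\mu_a^*\big(L_a(w)-L(w^*)\big)\ge0\qquad\text{for all }w.\tag{3}$$

Therefore $w^*$ is a global solution of (1), and it is also minimax optimal.

> **Algorithm 2: Solving Optimization (1)**
>
> **Input:** $\kappa$ and $\gamma\in(0,1)$.
>
> 1. Set $r=\ln(2\kappa k/\gamma)$ and $b=\lceil(\kappa kr^2)^{1/3}+r\rceil$.
> 2. Train $w_\mu$ for all $\mu\in$ `RandomPlanes`$(k,b)$.
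> 3. Find the merge $\hat w$ that minimizes $\max_aL_a$.
>
> **Output:** $\hat w$.

**Theorem 3.3 (Optimality of Algorithm 2).** *Under Assumption 3.2, with probability at least $1-e^{-k}$,*

$$|L_a(\hat w)-L^*|\le\gamma L^*\qquad\text{for all }a\in[k].$$

Thus $\hat w$ is a single deterministic predictor that satisfies $2\gamma L^*$-EL and has loss at most $(1+\gamma)L^*$.

**Complexity Analysis.** The $e^{O(b)}$ training problems are unconstrained and can be solved in parallel. Step 3 is a convex problem in $e^{O(b)}$ variables. For constant $\kappa$ and $\gamma\ge1/\mathrm{poly}(k)$, we have $b=O(k^{1/3}\log^{2/3}k)$.

**Regularization.** Adding a ridge penalty to each $L_a$ amounts to appending rows to each group's data. Both theorems therefore apply to the regularized losses.

## 4. Sub-optimality of Smaller Libraries

In this section, we show that the size in Theorem 3.1 is optimal up to the constant in the exponent. The first lower bound applies even if the only goal is problem (1).

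**Theorem 4.1.** *Let $1\le b\le k/2$ be an integer and let $\epsilon=k/(16b^3)$. For every design of size $m$, there is a data distribution satisfying Assumption 3.2 with $\kappa=2\max\{1,1/\epsilon\}$ such that*

$$\Pr\Big(\text{some merge }u\text{ has }\max_aL_a(u)\le(1+\epsilon)L^*\Big)\le\frac{8k(m+1)}{2^b}.$$

A predictor that satisfies $\frac\epsilon2L^*$-EL and has loss at most $(1+\frac\epsilon2)L^*$ meets the displayed inequality. The theorem therefore also rules out approximately fair, approximately optimal merges. It places no bound on the merging coefficients.

For example, consider the direct extension of the line search of Khalili et al., which merges $w_O$ with the $k$ single-group models. Its worst group loss can be $\Omega(k/\log^3k)$ times $L^*$. The model $w_O$ alone already guarantees $\max_aL_a(w_O)\le kL^*$.

When the whole Pareto front is wanted, knowledge of the data does not help.

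**Theorem 4.2.** *For $b$ and $\epsilon$ as in Theorem 4.1, there is a data distribution for which every $\epsilon$-complete library, of arbitrary models, has at least $2^{b-1}-1$ elements.*

Let $\epsilon_k(m)$ be the infimum of those $\epsilon$ for which some design of size $m$ is $\epsilon$-complete with probability at least $1/2$ on every distribution.

**Corollary 4.3.** *There is an absolute constant $C'$ such that, for $k^{C'}\le m\le2^{k/4}$,*

$$\epsilon_k(m)=\Theta\!\left(\frac{k}{\log^3m}\right).$$

*The same formula holds if we require only a merge with $\max_aL_a\le(1+\epsilon)L^*$ on distributions satisfying Assumption 3.2.*

The line search of Khalili et al. uses convex combinations. The next theorem shows that this restriction is expensive when there are many groups.

**Theorem 4.4.** *For even $k$, there is a data distribution with $d=k$ such that the following holds. If a library of models of the form (2) is $\frac1{32}$-complete using only convex combinations, or only randomized choices among its models, then its size is at least $e^{k/64}$.*

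## 5. Beyond Linear Regression

Our upper bounds do not depend on $d$. They therefore apply to kernel ridge regression on a finite sample, and to fine-tuning the output layer of a network of any width under the squared loss. They do not extend to all convex losses.

**Theorem 5.1.** *Let $k=2n+3$ with $n\ge1$. There is a logistic regression problem with $k$ groups for which every $\frac1{64}$-complete library, of arbitrary models, has at least $e^{n/32}/100$ elements.*

**Limitations.** 1) Algorithm 1 determines the worst-case library size and is not a practical method. Its weights are very close to uniform, and the proof uses merging coefficients as large as $\exp(\mathrm{poly}(b))$. We assume exact solutions of (2) and report no experiments. 2) A basis of $\mathbb R^d$ is always a complete library, so the bounds concern high-dimensional models. 3) Theorem 3.3 does not cover problems in which equal losses require leaving the Pareto front. 4) Theorem 3.1 holds with high probability for each distribution. We do not claim that one fixed design of this size works for all of them.

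## 6. Conclusion

We studied fair learning by merging unconstrained models that are trained in one round. For least squares with $k$ groups, $m$ models leave a worst-case relative excess loss of order $k/\log^3m$. The rate is the same for the optimal EL predictor and for the entire Pareto front. Both signed coefficients and the quadratic loss matter: with convex combinations or with cross entropy, the front requires exponentially many models.

## A. Appendix

### A.1 Notes on normalization

The library of Algorithm 1 contains $w_O$ (take $i=j=0$). If $L(w_O)=0$, Theorems 3.1 and 3.3 are immediate. Otherwise, rescale so that $L(w_O)=1$. Write

$$L_a(w_O+v)=L_a(w_O)-2g_a^Tv+v^TH_av,$$

where $H_a=\mathbb E\{XX^T\mid A=a\}$ and $g_a=\mathbb E\{(Y-w_O^TX)X\mid A=a\}$. Change coordinates so that $\frac1k\sum_aH_a=I$. Optimality of $w_O$ gives $\sum_ag_a=0$, so

$$L(w_O+v)=1+\|v\|^2.$$

Each $\sqrt{L_a}$ is $\sqrt k$-Lipschitz, and $L_a(w_O)\le k$.

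For $\mu\in\mathbb C^k$, define $H_\mu=\frac1k\sum_a\mu_aH_a$ and $g_\mu=\frac1k\sum_a\mu_ag_a$. For $v\in\mathbb C^d$, Cauchy–Schwarz gives $|v^*g_a|\le(v^*H_av)^{1/2}L_a(w_O)^{1/2}$. Applying it again over $a$ gives

$$\|g_\mu\|\le\max_a|\mu_a|.\tag{4}$$

For real positive $\mu$, we have $w_\mu-w_O=H_\mu^{-1}g_\mu$.

Let $U$ be the complex span of $\{w_\mu-w_O:\mu\in\Lambda\}$, and let $\operatorname{dist}(v)$ be the distance from $v$ to $U$. This is a seminorm. If $v$ is real, its nearest point $u\in U$ is real, and $w_O+u$ is a merge.

### A.2 Proofs for Section 3

We first prove four lemmas. For $z\in\mathbb C^k$ with $\|z\|_\infty<1$, set

$$\mu_a(z)=\frac1{1-z_a},\qquad W(z)=H_{\mu(z)}^{-1}\,g_{\mu(z)}.$$

**Lemma A.1.** *The map $W$ is holomorphic on the open unit polydisc. Let $W_j(z)=\sum_{|\alpha|=j}c_\alpha z^\alpha$ be its homogeneous Taylor terms, and let $P=\sum_{j\le D}W_j$. Then $\|W_j(z)\|\le12j\|z\|_\infty^j$. Moreover, for $\|z\|_\infty\le\rho<1$,*

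$$\|W(z)-P(z)\|\le\frac{12(D+1)\rho^{D+1}}{(1-\rho)^2}.\tag{5}$$

**Proof.** On the polydisc, $\operatorname{Re}\mu_a(z)>1/2$. Hence $\operatorname{Re}v^*H_{\mu(z)}v\ge\|v\|^2/2$, and $\|H_{\mu(z)}^{-1}\|\le2$. So $W$ is holomorphic, and (4) gives $\|W(z)\|\le2/(1-\|z\|_\infty)$.

We have $W_0=0$. For $j\ge1$ and $\|z\|_\infty\le1$, apply Cauchy's estimate to $\theta\mapsto W(\theta z)$ on the circle $|\theta|=j/(j+1)$. This gives $\|W_j(z)\|\le2e(j+1)\le12j$, and homogeneity gives the first bound. Inequality (5) follows from $\sum_{j>D}j\rho^j\le(D+1)\rho^{D+1}/(1-\rho)^2$. ∎

For a probability vector $\lambda$ and $\operatorname{Re}t\ge0$, define

$$v_\lambda(t)=H_{\mathbf 1+t\lambda}^{-1}\,g_{\mathbf 1+t\lambda}=t(I+tH_\lambda)^{-1}g_\lambda .$$

**Lemma A.2.** *With probability at least $1-e^{-k}$, we have $\operatorname{dist}(v_\lambda(t))\le e^{-60b}$ for all probability vectors $\lambda$ and all $t$ with $\operatorname{Re}t\ge0$ and $|t|\le2b$.*

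**Proof.** Each estimate below holds for all $b\ge1$ once $C$ is large enough.

**Step 1.** We show that $\operatorname{dist}(W_j(\zeta))\le e^{-D}$ for each sampled $\zeta$ and each $j\le D$.

The polynomial $G(s_1,s_2)=P(s_1\operatorname{Re}\zeta+s_2\operatorname{Im}\zeta)$ has total degree at most $D$. Consider the nodes $(ih,jh)$ with $i+j\le D$. At a node, the argument of $P$ has sup norm at most $Dh\le1/2$, and the value of $W$ at that argument belongs to $U$. By (5),

$$\operatorname{dist}(G(ih,jh))\le48(D+1)(Dh)^{D+1}.$$

The Lagrange basis for these nodes is

$$\binom{s_1/h}{i}\binom{s_2/h}{j}\binom{D-(s_1+s_2)/h}{D-i-j}.$$

When $|s_1|=|s_2|=1$, each basis polynomial is a product of $D$ factors of modulus at most $2/h+D\le3/h$. For $|\theta|=1$, we have $P(\theta\zeta)=G(\theta,\sqrt{-1}\,\theta)$. There are at most $(D+1)^2$ nodes, so

$$\operatorname{dist}(P(\theta\zeta))\le48D(D+1)^3(3D)^Dh\le e^{-D}.$$

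The vector $W_j(\zeta)$ is the average of $\theta^{-j}P(\theta\zeta)$ over the unit circle. This proves the claim.

**Step 2.** We show that all Taylor coefficients of degree at most $D$ are close to $U$.

For $|\alpha|\le D$, we have $c_\alpha=\mathbb E\{\bar\zeta^{\alpha}W_{|\alpha|}(\zeta)\}$, and the vector inside the expectation has norm at most $12D$. Let $\hat c_\alpha$ be its average over the $N$ samples. Step 1 gives $\operatorname{dist}(\hat c_\alpha)\le e^{-D}$.

A variance calculation gives $\mathbb E\|\hat c_\alpha-c_\alpha\|\le12D/\sqrt N$. Changing one sample changes this norm by at most $24D/N$. By McDiarmid's inequality, with probability at least $1-e^{-x}$,

$$\|\hat c_\alpha-c_\alpha\|\le\frac{12D(1+\sqrt{2x})}{\sqrt N}.$$

Take $x=k\ln(D+1)+k$ and a union bound over at most $(D+1)^k$ multi-indices. Since $k\le e^b$ and $N\ge e^{Cb}$, with probability at least $1-e^{-k}$,

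$$\operatorname{dist}(c_\alpha)\le e^{-Cb/4}\qquad\text{for all }|\alpha|\le D.\tag{6}$$

**Step 3.** Assume (6), and fix $\lambda$ and $t$. Put $\xi_a=t\lambda_a$ and $z_a=\xi_a/(1+\xi_a)$. Then $\mu(z)=\mathbf 1+t\lambda$, so $v_\lambda(t)=W(z)$. Since $\operatorname{Re}\xi_a\ge0$,

$$\frac1{1-|z_a|}=\frac{|1+\xi_a|\,(|1+\xi_a|+|\xi_a|)}{1+2\operatorname{Re}\xi_a}\le(1+|\xi_a|)(1+2|\xi_a|)\le\min\{e^{3|\xi_a|},\,15b^2\}.$$

It follows that

$$\sum_\alpha|z^\alpha|=\prod_a\frac1{1-|z_a|}\le e^{6b},\qquad\|z\|_\infty\le1-\frac1{15b^2}.$$

Combining (5) and (6),

$$\operatorname{dist}(W(z))\le e^{6b}e^{-Cb/4}+12(D+1)(15b^2)^2e^{-Cb/15}\le e^{-60b}.\qquad∎$$

For the rest of Section A.2, we assume the event of Lemma A.2. Let $B_\lambda=(I+bH_\lambda)^{-1}$, whose spectrum lies in $(0,1]$.

**Lemma A.3.** *For every probability vector $\lambda$ and every polynomial $q$ of degree at most $4b$,*

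$$\operatorname{dist}\big(b\,q(B_\lambda)B_\lambda g_\lambda\big)\le e^{-40b}\max_{[0,1]}|q|.$$

**Proof.** For $|\tau|=1/2$, the number $t=b/(1-\tau)$ has $\operatorname{Re}t>0$ and $|t|\le2b$. Also,

$$v_\lambda(t)=b(B_\lambda^{-1}-\tau I)^{-1}g_\lambda=b\sum_{j\ge0}\tau^jB_\lambda^{j+1}g_\lambda .$$

Cauchy's formula and Lemma A.2 give $\operatorname{dist}(bB_\lambda^{j+1}g_\lambda)\le2^je^{-60b}$.

Normalize so that $\max_{[0,1]}|q|=1$. Bernstein's growth inequality states that $|q(y)|\le|s+\sqrt{s^2-1}|^{\deg q}$, where $s=2y-1$ and the root is chosen to give the larger modulus. Hence $|q(y)|\le19^{4b}$ on $|y|=4$. The coefficients of $q$ therefore satisfy $|q_j|\le19^{4b}4^{-j}$, and $\sum_j2^j|q_j|\le2\cdot19^{4b}\le e^{20b}$. ∎

**Lemma A.4.** *There is a real polynomial $R$ of degree $4b$ with $R(1)=1$ such that*

$$0\le R(y)\le\frac{y}{y+b^2(1-y)}\qquad\text{for }y\in[0,1].$$

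**Proof.** Let $n=4b$ and $y=\cos^2\theta$ with $\theta\in[0,\pi/2]$. The Fejér kernel

$$F=\frac{\sin^2n\theta}{n^2\sin^2\theta}=1-\frac2{n^2}\sum_{j,l=1}^{n}\sin^2((j-l)\theta)$$

is a polynomial of degree $n-1$ in $y$. We claim that $F\le1/(1+b^2\sin^2\theta)$.

If $n\theta\le\pi/2$, use $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sum_{j,l}(j-l)^2=n^2(n^2-1)/6$. These give

$$F\le1-\frac{4(n^2-1)}{3\pi^2}\theta^2\le1-b^2\theta^2,$$

which implies the claim.

If $n\theta>\pi/2$, then $n\sin\theta\ge n\sin(\pi/2n)\ge\sqrt2$. Hence $1/F\ge n^2\sin^2\theta\ge1+b^2\sin^2\theta$ whenever $F\neq0$.

Now take $R=yF$. Then $R\le y/(1+b^2(1-y))\le y/(y+b^2(1-y))$. ∎

**Proof [Theorem 3.1].** The design has size at most $N(D+1)^2=e^{O(b)}$.

Fix a probability vector $\lambda$. Up to an additive constant, $\sum_a\lambda_aL_a(w_O+v)$ equals $kJ(v)$, where

$$J(v)=v^TH_\lambda v-2g_\lambda^Tv.$$

Let $q(y)=(1-R(y))/(1-y)$ and $u^\circ=b\,q(B_\lambda)B_\lambda g_\lambda$. Then $u^\circ=f(H_\lambda)g_\lambda$, where $f(x)=b\,y\,q(y)$ and $y=1/(1+bx)$.

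Since $bxy=1-y$, we have $1-xf(x)=R(y)$. Lemma A.4 gives $R(y)^2\le R(y)\le1/(1+b^3x)$. Thus, for $x>0$,

$$xf(x)^2-2f(x)=\frac{R(y)^2-1}{x}\le-\frac1{x+b^{-3}}.$$

The outer inequality extends to $x=0$ by continuity. Diagonalizing $H_\lambda$, we obtain

$$J(u^\circ)\le-g_\lambda^T(H_\lambda+b^{-3}I)^{-1}g_\lambda=\min_v\big\{J(v)+b^{-3}\|v\|^2\big\}.\tag{7}$$

By Markov's inequality for polynomials, $\max_{[0,1]}|q|\le\max_{[0,1]}|R'|\le32b^2$. Together with (4), this gives $\|u^\circ\|\le32b^3$. By Lemma A.3, there is a real $u\in U$ with $\eta:=\|u-u^\circ\|\le32b^2e^{-40b}$. For every $a$,

$$|L_a(w_O+u)-L_a(w_O+u^\circ)|\le k\eta\,(2+2\|u^\circ\|+\eta)\le\frac k{2b^3}.\tag{8}$$

Now fix any $w=w_O+v$. By (7) and (8), for every $\lambda$,

$$\inf_{u\in U\cap\mathbb R^d}\ \sum_a\lambda_a\big(L_a(w_O+u)-L_a(w)\big)\le\frac k{b^3}\Big(\|v\|^2+\frac12\Big).$$

The sum is convex in $u$ and linear in $\lambda$, and the simplex is compact. By Sion's minimax theorem, the same bound holds for $\inf_u\max_a\big(L_a(w_O+u)-L_a(w)\big)$. The bound is strictly less than $(k/b^3)L(w)$, so the required merge exists. ∎

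**Proof [Theorem 3.3].** Scale $\mu^*$ so that its smallest entry is $1$. Write $\mu^*=\mathbf 1+T\lambda$, where $\lambda$ is a probability vector and $0\le T\le\kappa k$. Then $v:=w^*-w_O=v_\lambda(T)$, and $\|v\|\le T$ by (4).

**Step 1.** We show that $\operatorname{dist}(v)\le5\kappa ke^{-8r}$. If $T\le b$, this follows from Lemma A.2, since $b\ge r$.

Suppose $T>b$. Let $M(y)=y+(T/b)(1-y)$, which maps $[0,1]$ onto $[1,T/b]$. Since $I+TH_\lambda=B_\lambda^{-1}M(B_\lambda)$, we have $v=T\,M(B_\lambda)^{-1}B_\lambda g_\lambda$.

The standard Chebyshev bound states that, for $c>1$ and $n\ge1$, some polynomial $p$ of degree less than $n$ satisfies $|1-xp(x)|\le2e^{-2n/\sqrt c}$ on $[1,c]$. Take $n=4b$ and $c=T/b$. Since $b^3\ge\kappa kr^2$, the error is at most $2e^{-8r}$. In particular, $|p|\le3$ on $[1,c]$.

Set $q=(T/b)\,p\circ M$. Then

$$b\,q(B_\lambda)B_\lambda g_\lambda=M(B_\lambda)\,p(M(B_\lambda))\,v,$$

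and this vector is within $2Te^{-8r}$ of $v$. By Lemma A.3, it is within $3Te^{-40b}$ of $U$. This proves the claim.

**Step 2.** We have $5\kappa ke^{-8r}\le\gamma/(4\kappa k^{3/2})$ and $L^*\ge1$. By the Lipschitz bound, some merge $u$ satisfies $\sqrt{L_a(u)}\le(1+\frac\gamma{4\kappa k})\sqrt{L^*}$ for all $a$. Since $\hat w$ minimizes the largest loss,

$$L_a(\hat w)-L^*\le\frac{\gamma L^*}{\kappa k}\qquad\text{for all }a.$$

For the lower bound, (3) gives

$$\mu_a^*\big(L_a(\hat w)-L^*\big)\ge-\sum_{a'\ne a}\mu^*_{a'}\,\frac{\gamma L^*}{\kappa k}\ge-\gamma L^*.$$

The result follows because $\mu^*_a\ge1$. ∎

### A.3 Proofs for Sections 4 and 5

We specify least-squares instances through their losses. Any finite sum of squares of affine functions of $w$ is the mean squared error on a finite data set.

For a subspace $V\subseteq\mathbb R^\Omega$ and $\omega\in\Omega$, let $\tau_V(\omega)$ be the squared norm of the projection of the unit vector $e_\omega$ onto $V$. These are the usual leverage scores. They satisfy

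$$\sum_\omega\tau_V(\omega)=\dim V,\qquad c_\omega^2\le\tau_V(\omega)\|c\|^2\quad\text{for all }c\in V.\tag{9}$$

The next two proofs use unit flows on a binary tree with leaf set $\Omega=\{0,1\}^b$. A *flow* is a vector $c\in\mathbb R^\Omega$ with $\sum_\omega c_\omega=1$. We write $c=c^0+w$, where $c^0$ is uniform and the model parameter $w$ lies in the sum-zero hyperplane.

For a binary string $\nu$, let $F_\nu(c)$ be the sum of $c_\omega$ over the leaves with prefix $\nu$. For $i\in[b]$ and $\sigma\in\{0,1\}$, define

$$E_{i,\sigma}(c)=\sum_{|\nu|=i,\ \nu_i=\sigma}F_\nu(c)^2.$$

Then $E_{i,\sigma}(e_\omega)$ equals $1$ if $\sigma=\omega_i$ and $0$ otherwise. The quantity $1-c_\omega$ is the sum of $F_\nu(c)$ over the $b$ siblings of the nodes on the path to $\omega$. Cauchy–Schwarz gives the first relation below, and the second is immediate:

$$(1-c_\omega)^2\le b\sum_{i=1}^bE_{i,1-\omega_i}(c),\qquad\|c\|^2=E_{b,0}(c)+E_{b,1}(c).\tag{10}$$

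**Proof [Theorem 4.1].**

**Step 1.** We define one instance for each set $S\subseteq[k]$ of size $b$.

A *labelling* is an injection $\pi:[b]\times\{0,1\}\to[k]$. Let $\Pi_S$ be the set of labellings for which exactly one of $\pi(i,0)$ and $\pi(i,1)$ lies in $S$, for every $i$. For $\pi\in\Pi_S$, let $\omega(\pi,S)$ be the unique leaf with $\pi(i,\omega_i)\notin S$ for all $i$.

A model consists of one flow $c^\pi$ for each $\pi\in\Pi_S$. Let $\beta=(k-b)/b\ge1$, and let $\mathbb E_\pi$ denote the uniform average over $\Pi_S$. Define

$$Q_a=\beta\,\mathbb E_\pi\sum_{(i,\sigma):\,\pi(i,\sigma)=a}E_{i,\sigma}(c^\pi),\qquad L_a=n_a+Q_a.$$

The constants $n_a\ge0$ are chosen below. They do not affect any $w_\mu$. By (10), $L$ is strictly convex.

The model with $c^\pi=e_{\omega(\pi,S)}$ has $Q_a=0$ on $S$ and $Q_a=\beta b/(k-b)=1$ outside $S$. Let $\epsilon_0=\min\{\epsilon,1\}$. Let $\mu^*$ equal $\beta/\epsilon_0$ on $S$ and $1$ outside $S$, and put $w^*=w_{\mu^*}$.

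The family $(Q_a)$ is symmetric under permutations of $[k]$ that preserve $S$, and $w^*$ is unique. Hence $Q_a(w^*)$ takes one value $x$ on $S$ and one value $y$ outside $S$. Comparing the weighted loss of $w^*$ with that of the model above gives

$$x/\epsilon_0+y\le1.$$

Set $n_a=1-Q_a(w^*)$, which is nonnegative. Then $w^*$ has loss $1$ on every group. Assumption 3.2 holds with $\kappa=2/\epsilon_0$, and $L^*=1$.

**Step 2.** Fix a realization $\Lambda$ of the design. Problem (2), including its tie-breaking rule, separates over labellings. The $\pi$-component of $w_\mu$ minimizes $\sum_{i,\sigma}\mu_{\pi(i,\sigma)}E_{i,\sigma}$, so it does not depend on $S$.

Let $V_\pi$ be the span of $c^0$ and these flows for $\mu\in\Lambda$. Then $V_\pi$ does not depend on $S$, has dimension at most $m+1$, and contains the $\pi$-flow of every merge. Define

$$Z(S)=\mathbb E_\pi\,\tau_{V_\pi}(\omega(\pi,S)).$$

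Draw $S$ uniformly, and then draw $\pi$ uniformly from $\Pi_S$. All sets $\Pi_S$ have the same size. Each labelling belongs to exactly $2^b$ of them, one for each leaf. Conditional on $\pi$, the leaf $\omega(\pi,S)$ is therefore uniform. By (9),

$$\mathbb E_S\,Z(S)\le\frac{m+1}{2^b}.\tag{11}$$

**Step 3.** Suppose a merge $u$, with flows $c^\pi$, satisfies $\max_aL_a(u)\le1+\epsilon$. Then $Q_a(u)\le x+\epsilon\le2\epsilon$ on $S$, and $Q_a(u)\le1+\epsilon$ for all $a$. Write $\omega=\omega(\pi,S)$. By (10),

$$\mathbb E_\pi(1-c^\pi_\omega)^2\le\frac b\beta\sum_{a\in S}Q_a(u)\le\frac{2\epsilon b^3}{k-b}\le\frac14,$$

$$\mathbb E_\pi\|c^\pi\|^2\le\frac1\beta\sum_aQ_a(u)\le2b(1+\epsilon)\le2k.$$

The first inequality gives $\mathbb E_\pi c^\pi_\omega\ge1/2$. By (9) and Cauchy–Schwarz,

$$\frac14\le(\mathbb E_\pi c_\omega^\pi)^2\le Z(S)\,\mathbb E_\pi\|c^\pi\|^2\le2k\,Z(S).$$

By (11) and Markov's inequality, $Z(S)\ge1/(8k)$ holds for at most a fraction $8k(m+1)/2^b$ of the sets $S$. Averaging over the design, some fixed $S$ has success probability at most this value. ∎

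**Proof [Theorem 4.2].** Use a single flow. Give $2b$ of the groups the losses $L_{i,\sigma}=(k/b)E_{i,\sigma}$, and give the other groups loss zero. Then $L(e_\omega)=1$ for every leaf $\omega$.

Let $V$ be the span of $c^0$ and an $\epsilon$-complete library of size $m$. For each $\omega$, there is a flow $c\in V$ with $E_{i,\sigma}(c)\le E_{i,\sigma}(e_\omega)+\epsilon b/k$ for all $i,\sigma$. By (10),

$$(1-c_\omega)^2\le\frac{\epsilon b^3}k=\frac1{16},\qquad\|c\|^2\le1+\frac{2\epsilon b}k\le\frac98.$$

Hence $\tau_V(\omega)\ge\frac{9/16}{9/8}=\frac12$. Summing over $\omega$ gives $m+1\ge2^{b-1}$. ∎

**Proof [Corollary 4.3].** For the upper bound, apply Theorem 3.1 with $b=\lfloor c\ln m\rfloor$, where $c>0$ is a small absolute constant. If $C'$ is large, then $b\ge\ln k$.

For the lower bound, apply Theorem 4.1 with $b=\lceil\log_2(32k(m+1))\rceil=O(\log m)$. If $C'$ is large, the range of $m$ is nonempty only for large $k$, and then $b\le k/2$. The success probability is at most $1/4$.

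Applying Definition 2.3 to $w^*$ gives a merge with $\max_aL_a\le(1+\epsilon)L^*$. So both bounds hold for both requirements. ∎

**Proof [Theorem 4.4].** Let $L_a(w)=(1-w_a)^2+\frac2k\|w\|^2$ on $\mathbb R^k$. If $\bar\mu$ is the average of the weights, then $(w_\mu)_a=\mu_a/(\mu_a+2\bar\mu)\in[0,1]$. By Jensen's inequality, a randomized choice is no better on any group than the corresponding convex combination. It suffices to treat convex combinations.

For $|S|=k/2$, let $w^S=\frac12\mathbf 1_S$. It minimizes $\sum_{a\in S}L_a$ and has $L(w^S)=7/8$. Expanding around this minimizer, every $u$ satisfies

$$\frac2k\sum_{a\in S}\big(L_a(u)-L_a(w^S)\big)\ge\frac2k\|u-w^S\|^2.$$

Completeness therefore gives a convex combination $u$ with $\|u-w^S\|\le\sqrt k/8$.

Let $\chi=2\cdot\mathbf 1_S-\mathbf 1$. Then $\chi^Tu\ge k/4-k/8=k/8$, so some library model $w$ has $\chi^Tw/k\ge1/8$. The quantity $\chi^Tw/k$ is the average of $w$ over $S$ minus its average over $[k]$. By Hoeffding's inequality for sampling without replacement, a fixed $w\in[0,1]^k$ satisfies this for at most a fraction $e^{-k/64}$ of the sets $S$. ∎

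**Proof [Theorem 5.1].** Let $\phi(x)=\ln(1+e^{-x})$. For any linear form $\ell$, the function $\phi(\ell(w))$ is the cross entropy of one positively labelled example.

By Hoeffding's inequality and greedy selection, there is a set $\Omega\subseteq\{\pm1\}^n$ of size $M\ge e^{n/32}$ such that $s^Ts'\le n/4$ for distinct $s,s'\in\Omega$.

The parameters are $(v,t,c)\in\mathbb R^n\times\mathbb R\times\mathbb R^\Omega$. The first $2n$ groups have losses $\phi(\pm v_i)$. The remaining three have losses

$$\phi(-t),\qquad\phi\Big(-\sum_sc_s\Big),\qquad\frac1{2M}\sum_{s\in\Omega}\Big[\phi(8Mc_s)+\phi\big(8M(t+c_s-s^Tv/n)\big)\Big].$$

For $s\in\Omega$, let $w^s=(s,1/4,e_s)$. All arguments of $\phi$ in the last loss are nonnegative at $w^s$, so that loss is at most $\ln2$. Every loss at $w^s$ is less than $2$.

Completeness gives a merge $(v,t,c)$ whose losses exceed those of $w^s$ by at most $1/32$. The function $\phi$ is decreasing, with $|\phi'|>1/4$ on $(-\infty,1]$. Therefore

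$$s_iv_i\ge\frac78\ \text{ for all }i,\qquad t\le\frac38,\qquad\sum_{s'}c_{s'}\le2.$$

The last loss is at most $1$, and $\phi(x)\ge\max\{-x,0\}$. So the negative parts of the $2M$ numbers $c_{s'}$ and $t+c_{s'}-s'^Tv/n$ sum to at most $1/4$. It follows that

$$c_s\ge\frac78-\frac38-\frac14=\frac14,\qquad\|c\|\le\|c\|_1\le\frac52.$$

Let $V$ be the projection of the library's span onto the $c$-coordinates. By (9), $\tau_V(s)\ge1/100$ for every $s\in\Omega$. Hence the library has at least $\dim V\ge M/100$ elements. ∎
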